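# On damping a neutral-type control system on a temporal star graph with a short root edge

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the optimal damping of a neutral control system with time-proportional delay on a temporal star graph with $m$ edges, as the length $\tau$ of the root edge tends to zero. Let $q>1$ be the contraction ratio, $a_1$ the neutral coefficient on the root edge, and $\rho>0$ the largest modulus of the other neutral coefficients. We assume that no neutral coefficient has the critical modulus $q^{-1/2}$. The energy functional is shown to be coercive uniformly in $\tau$ if and only if $|a_1|<q^{-1/2}$ or $\rho>q^{-1/2}$. In the remaining case the following holds for almost all coefficients and weights. The best constant in Lednov's a priori estimate blows up with the sharp exponent $\min\{\gamma,m-3/2\}$, where $\gamma=-\log_q(\rho\sqrt q)$. For $\rho>q^{-1}$ the minimal energy converges to a value below the energy of the graph without its root edge. For $q^{1-m}<\rho<q^{-1}$ it has no limit and is asymptotically periodic in $\log\tau$. For $\rho<q^{1-m}$ it tends to zero at an exact power rate.

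**Contents.** 1. Introduction. 2. Statement of the variational problem on a star graph. 3. Uniform coercivity. 4. Reduction to a problem for the common history. 5. Asymptotics of the energy and the trajectory.

## 1. Introduction

A basic question about differential operators on graphs [1] is what happens when an edge shrinks to a point. Berkolaiko, Latushkin and Sukhtaiev [2] proved that Schrödinger operators converge to an operator on the contracted graph under a non-resonance condition. This condition holds on connected graphs with continuity at the vertices, provided that some edge does not shrink. Under another non-resonance condition, Borisov [3] obtained analytic dependence of the resolvent on the small parameter.

Buterin [4] introduced operators on graphs with global delay, which passes from an edge to the edges following it. In [7, 8] he used this notion to extend to graphs the damping problem of Krasovskii [5] and Skubachevskii [6]. The edges of the resulting temporal graph are time intervals, and at an internal vertex the process splits into several scenarios.

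For time-proportional delay, the damping problem on an interval was solved by Rossovskii [9]. It consists in minimizing
$$\int_0^T\big(y'(t)+ay'(t/q)+by(t)+cy(t/q)\big)^2dt,\qquad q>1, \tag{1.1}$$
over $y\in W_2^1[0,T]$ with $y(0)=y_0$ and $y=0$ on $[T/q,T]$. The minimizer exists and is unique when $|a|\ne q^{-1/2}$. Lednov treated the retarded case on stars and trees [10, 11], and then the neutral case on a star [12]. There the root edge carries coefficients $a_1,b_1,c_1$, and the scenarios carry $a_j,b_j,c_j$, $j=2,\dots,m$.

**Theorem 1.1** ([12, Lemma 4.3, Theorems 3.1 and 4.1]). *Let $|a_1|\ne q^{-1/2}$ and $|a_2|+\dots+|a_m|>0$. Then the energy functional on the star is coercive, the optimal trajectory $y$ exists and is unique, and $\|y\|_{W_2^1}\le C|y_0|$.*

The proof uses compactness and gives no control of the constants. One would expect them to be independent of the length $\tau$ of the root edge, since at $\tau=0$ the star falls apart into $m-1$ problems of the form (1.1). One would also expect the minimal energy to converge to the weighted sum of the energies of these problems.

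We determine how far Theorem 1.1 can be improved in this direction, assuming that $|a_j|\ne q^{-1/2}$ for all $j$. Put $\rho=\max_{j\ge2}|a_j|$. Both expectations are correct if $|a_1|<q^{-1/2}$ or $\rho>q^{-1/2}$. Otherwise uniform coercivity fails for all values of the remaining parameters (Theorem 3.1). In that case we find, for almost all coefficients and weights, the sharp growth exponent of $C$ and the asymptotics of the energy (Theorem 5.1). The answer depends on the number of edges. In the range $q^{1-m}<\rho<q^{-1}$ the energy oscillates without converging, so no limiting vertex condition can describe it. We know of no earlier results on shrinking edges for these problems.

The reason is as follows. When $|a_1|>q^{-1/2}$, the root edge can produce, at no cost, any history satisfying one linear condition. The scenarios attenuate oscillations of this history by the factor $\tau^\gamma$. The optimal history therefore oscillates strongly, but its first few moments must stay bounded. These restrictions depend on the fractional part of $\log_q\tau$.

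Several of our tools are standard. The functional $I_s$ of Section 4 is the usual bilinear form associated with the adjoint equation [15]. Non-smooth solutions of the neutral pantograph equation are discussed in [14], and asymptotics containing a periodic function of $\log t$ go back to Kato and McLeod [13]. Lemma 3.2(ii) quantifies a layer-by-layer argument of [12]. Lemma 4.2 is an asymptotic integration of Levinson type, and Lemma 5.2 follows the scheme of $\Gamma$-convergence.

Section 2 states the problem, and Section 3 gives the criterion for uniform coercivity. In Section 4 we eliminate all unknowns except the common history of the scenarios. The last section contains the asymptotics and an explicit example.

## 2. Statement of the variational problem on a star graph

Fix $m\ge2$, $q>1$, real numbers $a_j,b_j,c_j$, weights $\alpha_j>0$ ($j=1,\dots,m$), and terminal times $T_2,\dots,T_m>0$. We measure time from the root on every edge. The root edge of the star $\Gamma_m$ is $[0,\tau]$ and the $j$th edge is $[\tau,T_j]$, where $q\tau<\min T_j$. Thus the edge lengths, denoted by $T_1$ and $T_j$ in [12], are here $\tau$ and $T_j-\tau$. Put
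$$\ell_jy(t)=y'(t)+a_jy'(t/q)+b_jy(t)+c_jy(t/q).$$

A function on $\Gamma_m$ is a tuple $y=[y_1,\dots,y_m]$ with $y_1\in W_2^1[0,\tau]$, $y_j\in W_2^1[\tau,T_j]$ and $y_j(\tau)=y_1(\tau)$. The delay is global, which means that each $y_j$ is continued to $[0,\tau]$ by $y_1$. We write $\|y\|$ for the norm in the direct sum of these Sobolev spaces. It is equivalent to $\sum_{j\ge2}\|y_j\|_{W_2^1[0,T_j]}$, uniformly in $\tau$.

By homogeneity we take $y_0=1$. The problem of [12] is then
$$\mathcal J(y)=\alpha_1\int_0^\tau(\ell_1y_1)^2dt+\sum_{j=2}^m\alpha_j\int_\tau^{T_j}(\ell_jy_j)^2dt\to\min, \tag{2.1}$$
$$y_1(0)=1,\qquad y_j=0\ \text{ on }[T_j/q,T_j],\quad j=2,\dots,m. \tag{2.2}$$
Let $\mathcal W$ be the space defined by (2.2) with $y_1(0)=0$ in place of $y_1(0)=1$. Throughout the paper we assume that
$$|a_j|\ne q^{-1/2}\quad(j=1,\dots,m),\qquad \rho=\max_{j\ge2}|a_j|>0, \tag{2.3}$$
and we put $\gamma=-\log_q(\rho\sqrt q)$.

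By Theorem 1.1, problem (2.1), (2.2) has a unique solution $y^\tau$. We study
$$E(\tau)=\mathcal J(y^\tau),\qquad K(\tau)=\|y^\tau\|,\qquad \mu(\tau)=\inf_{0\ne w\in\mathcal W}\frac{\mathcal J(w)}{\|w\|^2}.$$
Thus $K(\tau)$ and $\mu(\tau)$ are the best constants in Theorem 1.1. For $j\ge2$, let $E_j$ be the minimum of (1.1) with the data $a_j,b_j,c_j,T_j$ and $y_0=1$. The energy of the graph without its root edge is
$$E_0=\sum_{j=2}^m\alpha_jE_j.$$

We call $(s/q,s)$ a *layer* and write $\|f\|_s=\|f\|_{L_2(s/q,s)}$. The parameter $\tau$ is always sufficiently small. The constants $C$, and those implied by $\lesssim$, $\asymp$ and $O(\cdot)$, do not depend on $\tau$, on $s$, or on the functions involved. When only one equation is considered, we omit the index $j$.

## 3. Uniform coercivity

**Lemma 3.1.** *Let $|a|<q^{-1/2}$ and $0<s\le T$. Then $y\mapsto(\ell y,y(0))$ is an isomorphism of $W_2^1[0,s]$ onto $L_2(0,s)\times\mathbb R$, and*
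$$\|y\|_{W_2^1[0,s]}\lesssim\|\ell y\|_{L_2(0,s)}+|y(0)|.$$

*Proof.* Regard $\ell y=u$ as an equation for $v=y'$, and use the norm $\|e^{-\lambda t}v\|_{L_2(0,s)}$. The operator $v\mapsto av(t/q)$ has norm at most $|a|\sqrt q<1$. The integral operators coming from the lower-order terms have norm $O(1/\lambda)$. For large $\lambda$, independent of $s$, the contraction principle applies. $\square$

**Lemma 3.2.** *Let $a\ne0$ and $r=(|a|\sqrt q)^{-1}\ne1$.*

(i) *Suppose that $r<1$ and $s$ is small. For any $x\in W_2^1[s/q,s]$ and $u\in L_2(0,s)$ there is a unique extension $y\in W_2^1[0,s]$ of $x$ with $\ell y=u$. It satisfies*
$$\|y\|_{W_2^1[0,s]}\lesssim\|u\|_{L_2(0,s)}+\|x'\|_s+|x(s)|.$$

(ii) *If $s\le T/q$ and $y\in W_2^1[s/q,T]$ vanishes on $[T/q,T]$, then*
$$\|y\|_{W_2^1[s/q,T]}\lesssim\max\{1,s^{-\log_qr}\}\,\|\ell y\|_{L_2(s,T)}.$$

*Proof.* Write the equation $\ell y=u$ in the form
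$$ay'(t)+cy(t)=u(qt)-y'(qt)-by(qt). \tag{3.1}$$

(i) After division by $a$, this is a fixed point equation for $y'\in L_2(0,s/q)$ with Lipschitz constant $r+O(s)<1$. The estimate follows.

(ii) Extend $y$ by zero to $t>T$, and put $u=\ell y$ and $U=\|u\|_{L_2(s,T)}$. Let $t_k=q^{N-k}s$ for $0\le k\le N$, where $T\le t_0<qT$. Put
$$d_k=\|y'\|_{t_k},\qquad Y_k=\max_{t\ge t_k/q}|y(t)|.$$
Then $d_0=0$ and $Y_k\le\sum_{i\le k}\sqrt{t_i}\,d_i$. Solving (3.1) on the next layer as an ordinary differential equation, we get for $k<N$
$$d_{k+1}\le r(1+Ct_k)\big(d_k+\|u\|_{t_k}\big)+C\sqrt{t_k}\,Y_k. \tag{3.2}$$
Let $R=\max\{r,1\}$ and $D_k=\max_{i\le k}R^{-i}d_i$. Then $Y_k\lesssim R^kD_k$, and (3.2) gives
$$D_{k+1}\le(1+C\sqrt{t_k})\cdot\begin{cases}D_k+r^{-k}U,&r>1,\\ \max\{D_k,\,U/(1-r)\},&r<1.\end{cases}$$
Since $\sum\sqrt{t_k}\lesssim1$, we have $D_k\lesssim U$ in both cases.

If $r>1$, it follows that $\sum d_k^2\lesssim r^{2N}U^2$, and $r^N\asymp s^{-\log_qr}$. If $r<1$, then (3.2) becomes $d_{k+1}\le rd_k+r\|u\|_{t_k}+C\sqrt{t_k}\,U$, whence $\sum d_k^2\lesssim U^2$. Since $y(T)=0$, this proves (ii). $\square$

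Lemma 3.1, together with Lemma 3.2(ii) as $s\to0$, recovers the known coercivity on an interval: for $|a|\ne q^{-1/2}$,
$$\|w\|_{W_2^1[0,T]}\lesssim\|\ell w\|_{L_2(0,T)}\quad\text{if } w(0)=0\text{ and }w=0\text{ on }[T/q,T]. \tag{3.3}$$

**Theorem 3.1.** *Assume (2.3), and let $\tau\to0$.*

(a) *If $|a_1|<q^{-1/2}$ or $\rho>q^{-1/2}$, then $\mu(\tau)\gtrsim1$, $K(\tau)\lesssim1$ and $E(\tau)\to E_0$.*

(b) *If $|a_1|>q^{-1/2}>\rho$, then $\mu(\tau)\asymp\tau^{2\gamma}$, $K(\tau)\lesssim\tau^{-\gamma}$ and $E(\tau)\lesssim1$.*

*Proof.* Put $\sigma=0$ in case (a) and $\sigma=\gamma$ in case (b). For $w\in\mathcal W$ we have
$$\|w_1\|_{W_2^1[0,\tau]}\lesssim\tau^{-\sigma}\mathcal J(w)^{1/2}.$$
If $|a_1|<q^{-1/2}$, this is Lemma 3.1. Otherwise, apply Lemma 3.2(ii) on an edge with $|a_j|=\rho$, and then Lemma 3.2(i) on the root edge. It follows that $\|\ell_jw_j\|_{L_2(0,T_j)}\lesssim\tau^{-\sigma}\mathcal J(w)^{1/2}$ for every $j\ge2$. Now (3.3) gives $\mu(\tau)\gtrsim\tau^{2\sigma}$.

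Choose $\Phi_j\in W_2^1[0,T_j]$, $j\ge2$, equal to $1$ near zero and to $0$ on $[T_j/q,T_j]$. For small $\tau$ these functions define an admissible function $\Phi$ on $\Gamma_m$, and
$$\mathcal J(\Phi)\to\sum_{j\ge2}\alpha_j\|\ell_j\Phi_j\|^2_{L_2(0,T_j)}.$$
Such $\Phi_j$ are dense among the admissible functions for (1.1), so $\limsup E(\tau)\le E_0$. Also $y^\tau-\Phi\in\mathcal W$ and $\mathcal J(y^\tau-\Phi)\lesssim1$, so $K(\tau)\lesssim\tau^{-\sigma}$.

In case (a), the functions $y_j^\tau$ are therefore bounded in $W_2^1[0,T_j]$, and their weak limit points are admissible for (1.1). Lower semicontinuity of the integrals over $(\delta,T_j)$, for every $\delta>0$, gives $\liminf E(\tau)\ge E_0$.

It remains to bound $\mu(\tau)$ from above in case (b). Let $v$ be a function on $(\tau/q,\tau)$ with zero mean and $\|v\|_\tau=1$. Extend it to the root edge by $v(qt)=-a_1v(t)$. The extension is square integrable because $|a_1|\sqrt q>1$. Let $k_j$ be the largest integer with $q^{k_j}\tau\le T_j/q$. On the $j$th edge, extend $v$ by $v(qt)=-a_jv(t)$ up to the point $q^{k_j}\tau$, and by zero after it.

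The extension has zero mean on each layer $(q^{k-1}\tau,q^k\tau)$, so $w(t)=\int_0^tv$ belongs to $\mathcal W$. Moreover, $\|w\|\ge1$. The expressions $w'(t)+a_jw'(t/q)$ vanish except on one layer of each outgoing edge, where their norm is $(|a_j|\sqrt q)^{k_j+1}\lesssim\tau^\gamma$. Now let $v$ run through a weakly null sequence. Then $w\to0$ uniformly, so the lower-order terms disappear in the limit. Hence $\mu(\tau)\lesssim\tau^{2\gamma}$. $\square$

## 4. Reduction to a problem for the common history

From now on we are in case (b). We label the scenarios so that $\rho=|a_2|$, and assume that
$$|a_1|>q^{-1/2}>|a_2|>|a_j|>0\ \ (j\ge3),\qquad a_i\ne a_j\ \ (i\ne j),\qquad |a_j|\ne q^{-k}\ \ (k\ge1). \tag{4.1}$$
Up to relabelling, this excludes only a null set of vectors $(a_1,\dots,a_m)$ from case (b). For $j\ge2$ put $\gamma_j=-\log_q(|a_j|\sqrt q)$. Then $0<\gamma=\gamma_2<\gamma_j$ for $j\ge3$.

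On each edge, define $p(t)=\sum_kp^{(k)}t^k$ by
$$p^{(0)}=\frac1{1+aq},\qquad(k+1)(1+aq^{k+2})\,p^{(k+1)}=(b+cq^{k+1})\,p^{(k)}.$$
Since $a\ne0$, the function $p$ is entire. It solves the adjoint equation $(p(t)+aq\,p(qt))'=bp(t)+cq\,p(qt)$. Put $g=bp-p'$ and
$$I_s(y)=p(s)\big(y(s)+aq\,y(s/q)\big)+\int_{s/q}^sg(t)y(t)\,dt.$$
We also need the numbers
$$h_0=-\frac{aq}{1+aq},\qquad h_i=\frac{q^i(c-abq)}{i\,(1+aq^{i+1})}\,p^{(i-1)}\quad(i\ge1). \tag{4.2}$$
For $k\ge0$, let $H_k$ be the $m\times(k+1)$ matrix whose $j$th row is $(1,h_0,\dots,h_{k-1})$, computed with the coefficients of the $j$th edge. In particular, $H_0$ is a column of ones.

A *history* is a function $x\in W_2^1[\tau/q,\tau]$. Let $\xi(x)\in\mathbb R^m$ be the vector whose $j$th entry is $I_\tau(x)$, computed for the $j$th edge. Put
$$M_i(x)=\int_{\tau/q}^\tau t^ix'(t)\,dt,\qquad\mathbf M_k(x)=\big(x(\tau),M_0(x),\dots,M_{k-1}(x)\big)^{\mathsf T}.$$

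**Lemma 4.1.** *We have $\frac d{ds}I_s(y)=p(s)\,\ell y(s)$. In particular, for $y\in W_2^1[0,s]$,*
$$I_s(y)=y(0)+\int_0^sp\,\ell y\,dt. \tag{4.3}$$
*For every $k\ge0$ there are matrices $H_k(\tau)=H_k+O(\tau)$ such that*
$$\xi(x)=H_k(\tau)\,\mathbf M_k(x)+O\big(\tau^{k+1/2}\|x'\|_\tau\big). \tag{4.4}$$

*Proof.* The adjoint equation says that $g(t)=aq^2p'(qt)-cq\,p(qt)$. Differentiating $I_s(y)$ and using this identity gives the first assertion. Since $I_s(y)\to y(0)$ as $s\to0$, formula (4.3) follows.

The recurrence for $p^{(k)}$ shows that $G(t):=\int_0^tg=-\sum_{i\ge1}h_it^i$. Integrate by parts and substitute $x(\tau/q)=x(\tau)-M_0$. This gives
$$I_\tau(x)=\big[(1+aq)p(\tau)+G(\tau)-G(\tau/q)\big]x(\tau)+\big[G(\tau/q)-aq\,p(\tau)\big]M_0+\sum_{i\ge1}h_iM_i.$$
The two brackets equal $1+O(\tau)$ and $h_0+O(\tau)$. Finally, $|M_i|\le\tau^{i+1/2}\|x'\|_\tau$. $\square$

Consider now one outgoing edge, and write $\gamma$ for its exponent $\gamma_j$ until Theorem 4.1. Since $a\ne0$, the method of steps works in both directions. Hence every $W_2^1$ function on a layer extends uniquely to a solution of $\ell X=0$ on $(0,\infty)$, with continuous dependence on compact subintervals. We equip the space of solutions with the norm of $W_2^1[T/q,T]$. On a solution, $I_s$ does not depend on $s$.

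The solution with $\varphi(0)=1$ given by Lemma 3.1 is entire. Indeed, its Taylor coefficients satisfy $(k+1)(1+aq^{-k})\varphi^{(k+1)}=-(b+cq^{-k})\varphi^{(k)}$. By (4.3), $I_s(\varphi)=1$. Thus the space of solutions is the direct sum of $\mathbb R\varphi$ and the closed subspace $\mathcal Z$ on which $I_s=0$.

Let $\Psi$ be the space of locally square integrable functions on $(0,\infty)$ satisfying $\psi(qt)=-a\psi(t)$, with the norm $\|\psi\|=\|\psi\|_T$. Since $\|\psi\|_{s/q}=q^\gamma\|\psi\|_s$, we have
$$\|\psi\|_s\asymp s^{-\gamma}\|\psi\|,\qquad s>0. \tag{4.5}$$

**Lemma 4.2.** *There is an isomorphism $\psi\mapsto z_\psi$ of $\Psi$ onto $\mathcal Z$ such that, for small $s$,*
$$\|z_\psi'-\psi\|_s\lesssim s^{1-\gamma}\|\psi\|. \tag{4.6}$$
*As an operator into $W_2^1[T/q,T]$, it depends analytically on $(b,c)$. If $b=c=0$, then $z_\psi'=\psi$.*

*Proof.* Let $s\le s_0$, with $s_0$ small. By (4.4) with $k=0$ and $s$ in place of $\tau$, the condition $I_s(z)=0$ determines $z(s)$ from the restriction of $z'$ to $(s/q,s)$, and
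$$\max_{[s/q,s]}|z|\lesssim\sqrt s\,\|z'\|_s.$$
Let $\Lambda_sz$ be the element of $\Psi$ that coincides with $z'$ on $(s/q,s)$. Then $\Lambda_s:\mathcal Z\to\Psi$ is an isomorphism.

On the layer $(s/q^2,s/q)$, the equation $\ell z=0$ gives
$$\Lambda_{s/q}z-\Lambda_sz=-a^{-1}\big(bz(qt)+cz(t)\big).$$
By the preceding bound and (4.5),
$$\|\Lambda_{s/q}z-\Lambda_sz\|\lesssim s\big(\|\Lambda_sz\|+\|\Lambda_{s/q}z\|\big).$$
After decreasing $s_0$, we obtain $\Lambda_{s/q}=(\mathrm{Id}+O(s))\Lambda_s$. Therefore, along $s=s_0q^{-\nu}$, the operators $\Lambda_s$ converge in norm to an isomorphism $\Lambda$, and $\Lambda_s=(\mathrm{Id}+O(s))\Lambda$. Put $z_\psi=\Lambda^{-1}\psi$. Then (4.6) holds for these $s$, and every other small layer is covered by two such layers. If $b=c=0$, then $z'\in\Psi$ for every solution $z$, so $\Lambda z=z'$.

All these estimates are uniform for complex $(b,c)$ in a bounded set. The operator $\Lambda_s^{-1}$ is obtained by solving the scalar equation $I_s(z)=0$ and finitely many linear ordinary differential equations, so it is holomorphic in $(b,c)$. The same is then true of the uniform limit $\Lambda^{-1}$. $\square$

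For $f\in W_2^1[T/q,T]$ and small $\tau\ge0$, define the quadratic form
$$Q^\tau(f)=\min\big\{\|\ell w\|^2_{L_2(0,T)}:\ w\in W_2^1[0,T],\ w=0\text{ on }[0,\tau],\ w=f\text{ on }[T/q,T]\big\}.$$
Lemma 3.1 and a linear extension of $f$ give
$$\|f\|^2_{W_2^1}\lesssim Q^0(f)\le Q^\tau(f)\lesssim\|f\|^2_{W_2^1}.$$
By density, $Q^\tau(f)\to Q^0(f)$ as $\tau\to0$. Consequently,
$$f_\tau\to f\ \Longrightarrow\ Q^\tau(f_\tau)\to Q^0(f),\qquad f_\tau\rightharpoonup f\ \Longrightarrow\ \liminf Q^\tau(f_\tau)\ge Q^0(f). \tag{4.7}$$
The substitution $w=\varphi-y$ shows that $Q^0(\varphi)$ is the minimum of (1.1) for $y_0=1$.

We now restore the indices. For a history $x$ and $j\ge2$, let $X_j$ be the solution of $\ell_jX=0$ extending $x$. It has the form
$$X_j=\xi_j(x)\varphi_j+z_{\psi_j}.$$

**Theorem 4.1.** *Assume (4.1). For small $\tau$,*
$$E(\tau)=\min_x\Big\{\alpha_1\frac{(\xi_1(x)-1)^2}{\|p_1\|^2_{L_2(0,\tau)}}+\sum_{j=2}^m\alpha_jQ_j^\tau(X_j)\Big\}, \tag{4.8}$$
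*and the minimum is attained at the restriction $x_\tau$ of $y_1^\tau$ to $[\tau/q,\tau]$. For every history $x$,*
$$\|\psi_j\|\asymp\tau^{\gamma_j}\|x'-\xi_j\varphi_j'\|_\tau,\qquad Q_j^\tau(X_j)\asymp\xi_j^2+\tau^{2\gamma_j}\|x'\|_\tau^2. \tag{4.9}$$
*Moreover, $\xi_1(x_\tau)\to1$ and*
$$K(\tau)\asymp1+\|x_\tau'\|_\tau. \tag{4.10}$$

*Proof.* Fix $x$. By Lemma 3.2(i), its extensions to the root edge are parametrized by arbitrary controls $u\in L_2(0,\tau)$. By (4.3), the condition $y_1(0)=1$ means that $\int_0^\tau p_1u=\xi_1(x)-1$. Minimizing $\|u\|^2$ gives the first term in (4.8). On the $j$th edge, the substitution $w=X_j-y_j$, with $w$ extended by zero to the left, shows that the least energy is $Q_j^\tau(X_j)$. This proves (4.8).

The first relation in (4.9) follows from (4.5) and (4.6). The second follows from the first, since $Q_j^\tau(X_j)\asymp\xi_j^2+\|\psi_j\|^2$ and $\|\varphi_j'\|_\tau\lesssim\sqrt\tau$.

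Since $E(\tau)\lesssim1$ and $\|p_1\|^2_{L_2(0,\tau)}\asymp\tau$, we have $\xi_1(x_\tau)\to1$. Then (4.4) with $k=0$ gives $|x_\tau(\tau)|\lesssim1+\|x_\tau'\|_\tau$. The upper bound in (4.10) now follows from Lemma 3.2(i) on the root edge and Lemma 3.1 on each $[0,T_j]$. The lower bound holds because $y_2^\tau(0)=1$ and $x_\tau$ is a restriction of $y^\tau$. $\square$

## 5. Asymptotics of the energy and the trajectory

Define the integer $n\ge0$ by
$$q^{-n-1}<\rho<q^{-n},\qquad\text{that is,}\qquad n-\tfrac12<\gamma<n+\tfrac12.$$
In this section $a,b,c,T,p,\varphi,\Psi,Q$ without indices refer to the edge $j=2$. For $\theta>0$ put
$$\Psi_\theta=\Big\{\psi\in\Psi:\ \int_{\theta/q}^\theta t^i\psi(t)\,dt=0,\ \ 0\le i<n\Big\},\qquad F(\theta)=\min_{\psi\in\Psi_\theta}Q^0(\varphi+z_\psi).$$
Let $\psi_\theta$ be the unique minimizer. The $n$ functionals defining $\Psi_\theta$ are linearly independent and norm continuous in $\theta$, and $\Psi_{q\theta}=\Psi_\theta$. Hence $F(\theta)$ and $\psi_\theta$ are continuous and invariant under $\theta\mapsto q\theta$. Clearly $0<F\le E_2$, and $F(\theta)=E_2$ exactly when $\psi_\theta=0$.

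**Lemma 5.1.**

(i) *We have $\psi_\theta\ne0$ for all $\theta$ outside at most one progression $\theta_*q^{\mathbb Z}$. If $n=0$, there are no exceptions and $F\equiv\|p\|^{-2}_{L_2(0,T)}$.*

(ii) *If $n\ge1$, then $F$ is non-constant for almost all $(b,c)\in\mathbb R^2$.*

*Proof.* (i) Let $\lambda(\psi)=Q^0(\varphi,z_\psi)$, where $Q^0(\cdot,\cdot)$ is the bilinear form of $Q^0$. Then $\psi_\theta=0$ if and only if $\lambda$ vanishes on $\Psi_\theta$.

We first show that $\lambda\ne0$. By (4.3), a function $w$ with $w(0)=0$ coincides on $[T/q,T]$ with an element of $\mathcal Z$ exactly when $\ell w\perp p$. By Lemma 3.1, every function orthogonal to $p$ arises in this way. Let $y$ be the minimizer of (1.1) with $y_0=1$. If $\lambda=0$, then $\ell y$ is orthogonal to all these functions $\ell w$, so $\ell y$ is a multiple of $p$ and is entire. For an entire right-hand side $\sum u^{(k)}t^k$, the recurrence
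$$(k+1)(1+aq^{-k})y^{(k+1)}=u^{(k)}-(b+cq^{-k})y^{(k)}$$
produces an entire solution with any initial value. By uniqueness in Lemma 3.1, $y$ is entire. This is impossible, since $y(0)=1$ and $y$ vanishes on an interval.

For $n=0$ this proves $\psi_\theta\ne0$. In this case $F=\min\{\|u\|^2:\int_0^Tpu=1\}=\|p\|^{-2}$.

For general $n$, let $V$ be the space of locally square integrable functions on $(0,\infty)$ satisfying
$$\omega(t/q)=-aq\,\omega(t). \tag{5.1}$$
For $\omega\in V$ and $\psi\in\Psi$, the integral $\int_{\theta/q}^\theta\omega\psi$ does not depend on $\theta$, and it identifies $V$ with the dual of $\Psi$. The annihilator $V_\theta$ of $\Psi_\theta$ consists of those $\omega$ that are polynomials of degree less than $n$ on $(\theta/q,\theta)$.

Suppose that $\omega\in V_{\theta_1}\cap V_{\theta_2}$ with $\theta_1<\theta_2<q\theta_1$. The two layers overlap, so $\omega$ is a single polynomial $\sum\omega_it^i$ on $(\theta_1/q,\theta_2)$. This polynomial satisfies (5.1) on an interval, and hence identically. Thus $(1+aq^{i+1})\omega_i=0$ for all $i$, and $\omega=0$ by (4.1). Since $\lambda\ne0$, assertion (i) follows.

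(ii) Let first $b=c=0$, so that $\varphi=1$, $p=(1+aq)^{-1}$ and $z_\psi'=\psi$. For $\omega\in V$, summation over the layers gives
$$\int_0^T\omega=\frac1{1+a}\int_{T/q}^T\omega,\qquad\int_0^T\omega^2=\frac1{1-a^2q}\int_{T/q}^T\omega^2.$$
A change of variable and (5.1) give $\int_0^T\omega\,\ell w=\int_{T/q}^T\omega w'$. Therefore a function $w$ with $w(0)=0$ coincides on $[T/q,T]$ with $\varphi+z_\psi$ for some $\psi\in\Psi_\theta$ exactly when $\int_0^T\ell w=1+aq$ and $\ell w\perp V_\theta$. It follows that $F(\theta)=(1+aq)^2/\operatorname{dist}^2(1,V_\theta)$, with the distance taken in $L_2(0,T)$. Explicitly,
$$F(\theta)=(1+aq)^2\Bigg(T-\frac{1-a^2q}{(1+a)^2}\,\max_{0\ne\omega\in V_\theta}\frac{\big(\int_{T/q}^T\omega\big)^2}{\int_{T/q}^T\omega^2}\Bigg)^{-1}. \tag{5.2}$$
The same formula with $V$ in place of $V_\theta$ gives $E_2$. In that case the maximum is attained when $\omega$ is constant on $(T/q,T)$, and
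$$E_2=q(1+a)^2/T. \tag{5.3}$$
This $\omega$ belongs to $V_T$ when $n\ge1$, so $F(T)=E_2$. By (i), $F(\theta_0)<F(T)$ for any fixed $\theta_0\in(T/q,T)$.

Now let $(b,c)$ vary. Fix a bounded extension operator $S:W_2^1[T/q,T]\to W_2^1[0,T]$ with $(Sf)(0)=0$. Then $F(\theta)$ is the minimum of $\|\ell(w+S(\varphi+z_\psi))\|^2$ over $\psi\in\Psi_\theta$ and over $w$ vanishing at $0$ and on $[T/q,T]$. It has the form $\min_\zeta\|A\zeta+f\|^2$, where $\zeta=(w,\psi)$ ranges over a fixed Hilbert space. By Lemmas 3.1 and 4.2, $A$ is bounded below, and $A$ and $f$ are real analytic in $(b,c)$. Hence
$$F(\theta)=\|f\|^2-\big((A^*A)^{-1}A^*f,A^*f\big)$$
is real analytic on $\mathbb R^2$. The function $F(T)-F(\theta_0)$ is positive at the origin, so its zero set has measure zero. $\square$

Put
$$P(\theta)=\min\Big\{\alpha_2F(\theta)\xi_2^2+\sum_{j=3}^m\alpha_jE_j\xi_j^2:\ \ \xi\in\operatorname{Ran}H_n,\ \ \xi_1=1\Big\}, \tag{5.4}$$
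and let $\xi^\theta$ be the unique minimizer. The function $P$ is continuous, and $P(q\theta)=P(\theta)$. The vector $(1,\dots,1)$ is admissible in (5.4), so $P\le E_0$.

We shall use the following consequence of scaling. For $k\ge1$, the polynomial $\pi$ of degree less than $k$ with prescribed moments $\int_{\tau/q}^\tau t^i\pi=M_i$, $0\le i<k$, satisfies
$$\|\pi\|_\tau\lesssim\tau^{1/2-k}\max_i|M_i|. \tag{5.5}$$

**Lemma 5.2.** *Let $n\le m-2$ and $\operatorname{rank}H_n=n+1$. Let $\tau=\vartheta q^{-N}$ run through a sequence with integers $N\to\infty$ and $\vartheta\to\theta>0$. Then*
$$E(\tau)\to P(\theta),\qquad\liminf\tau^\gamma K(\tau)\gtrsim|\xi_2^\theta|\,\|\psi_\theta\|.$$
*In particular, $E(\tau)-P(\tau)\to0$ as $\tau\to0$.*

*Proof. Upper bound for $E$.* Write $\xi^\theta=H_n\mathbf M$ and $\psi=\xi_2^\theta\psi_\vartheta$. Since $\Psi_\vartheta=\Psi_\tau$, the first $n$ moments of $\psi$ on $(\tau/q,\tau)$ vanish. We can therefore choose a history $x$ with $\mathbf M_n(x)=\mathbf M$ and $x'=\psi+\pi$, where $\pi$ is a polynomial of degree less than $n$ ($\pi=0$ if $n=0$). By (5.5) and the inequality $n-\frac12<\gamma$, we have $\|\pi\|_\tau=o(\tau^{-\gamma})$. Thus $\|x'\|_\tau\lesssim\tau^{-\gamma}$.

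Since $\gamma<n+\frac12$, formula (4.4) gives $\xi(x)\to\xi^\theta$. By (4.9), $\psi_2$ is bounded, and $\|\psi_j\|\lesssim\tau^{\gamma_j-\gamma}\to0$ for $j\ge3$. On $(\tau/q,\tau)$,
$$\psi_2-\psi=(\psi_2-z_{\psi_2}')+\pi-\xi_2(x)\varphi'.$$
By (4.5) and (4.6), $\|\psi_2-\psi\|\to0$, so $\psi_2\to\xi_2^\theta\psi_\theta$. Substitute $x/\xi_1(x)$ into (4.8). The first term vanishes, and (4.7) gives $\limsup E(\tau)\le P(\theta)$.

*Lower bound for $E$.* Now let $x=x_\tau$. By (4.9) and $E(\tau)\lesssim1$, the vector $\xi(x)$ is bounded and $\|x'\|_\tau\lesssim\tau^{-\gamma}$. Hence the remainder in (4.4) with $k=n$ tends to zero. The rank condition then shows that $\mathbf M_n(x)$ is bounded. As before, $\psi_2$ is bounded and $\psi_j\to0$ for $j\ge3$. Any subsequence has a further subsequence along which
$$\xi(x)\to\xi^*\in\operatorname{Ran}H_n,\qquad\xi_1^*=1,\qquad\psi_2\rightharpoonup\psi^*.$$

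For $0\le i<n$, estimate (4.6) gives
$$\int_{\tau/q}^\tau t^i\psi_2\,dt=M_i(x)-\xi_2(x)M_i(\varphi)+O(\tau^{i+3/2-\gamma})=O(1+\tau^{i+3/2-\gamma}).$$
Moving one layer to the right multiplies this integral by $-aq^{i+1}$, a number of modulus $q^{i+1/2-\gamma}$. After $N$ steps we obtain
$$\Big|\int_{\vartheta/q}^\vartheta t^i\psi_2\,dt\Big|\lesssim\tau^{\gamma-i-1/2}+\tau\to0.$$
Thus $\psi^*\in\Psi_\theta$. By (4.7) and (4.8), along the subsequence,
$$\liminf E(\tau)\ge\alpha_2Q^0(\xi_2^*\varphi+z_{\psi^*})+\sum_{j\ge3}\alpha_jE_j(\xi_j^*)^2\ge P(\theta).$$

Together with the upper bound, this proves that $E(\tau)\to P(\theta)$. It also forces equality in the last display, so $\xi^*=\xi^\theta$ and $\psi^*=\xi_2^\theta\psi_\theta$. The bound for $K(\tau)$ follows from (4.9), (4.10) and weak lower semicontinuity of the norm. The final assertion follows because $P$ is continuous and every sequence $\tau\to0$ has a subsequence of the form considered. $\square$

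**Lemma 5.3.** *Let $n\ge m-1$. Suppose that $\det H_{m-1}\ne0$ and that the minor of $H_{m-2}$ formed by rows $2,\dots,m$ is nonzero. Then*
$$K(\tau)\asymp\tau^{3/2-m},\qquad E(\tau)\asymp\tau^{2\gamma-2m+3}.$$

*Proof.* Consider histories for which $x'$ is a polynomial of degree less than $m-1$. They are parametrized by $\mathbf M_{m-1}(x)\in\mathbb R^m$. By (4.4) and (5.5),
$$\xi(x)=(H_{m-1}+O(\tau))\,\mathbf M_{m-1}(x).$$
So for small $\tau$ one of them satisfies $\xi(x)=\mathbf e:=(1,0,\dots,0)$ and $\|x'\|_\tau\lesssim\tau^{3/2-m}$. Substituting it into (4.8) and using (4.9), we get $E(\tau)\lesssim\tau^{2\gamma-2m+3}$. This tends to zero, since $\gamma>m-\frac32$. Applying (4.9) to the optimal history, we conclude that
$$\xi(x_\tau)\to\mathbf e,\qquad\|x_\tau'\|_\tau\lesssim\tau^{3/2-m}.$$

The second assumption says that $H_{m-2}$ has full column rank and $\mathbf e\notin\operatorname{Ran}H_{m-2}$. Hence the distance from $\xi(x_\tau)$ to $\operatorname{Ran}H_{m-2}(\tau)$ is bounded away from zero. By (4.4) with $k=m-2$, we get $\tau^{m-3/2}\|x_\tau'\|_\tau\gtrsim1$. Both assertions now follow from (4.9) and (4.10). $\square$

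**Lemma 5.4.** *For almost all $(b_j,c_j)_{j=1}^m\in\mathbb R^{2m}$, all maximal minors of $H_0,\dots,H_{m-1}$ are nonzero. For such coefficients, if $n\le m-2$, then for almost all positive $(\alpha_2,\dots,\alpha_m)$ we have $\xi_2^\theta\ne0$ for every $\theta$.*

*Proof.* The minors are polynomials in the $b_j$ and $c_j$, so it suffices to show that none vanishes identically. This is clear for $H_0$. Put all $b_j=0$. By (4.2), for $i\ge1$ the entry $h_i$ in row $j$ is a nonzero multiple of $c_j^{\,i}$. Consider the minor of $H_k$, $k\ge1$, formed by rows $j',j'',j_1,\dots,j_{k-1}$. Its coefficient at the monomial $c_{j_1}c_{j_2}^2\cdots c_{j_{k-1}}^{k-1}$ is a nonzero multiple of the difference between the entries $h_0$ in rows $j'$ and $j''$. This difference is nonzero because $a_{j'}\ne a_{j''}$.

Next regard $F>0$ in (5.4) as a parameter. The gradient of $\alpha_2F\xi_2^2$ vanishes where $\xi_2=0$. So if the minimizer has $\xi_2=0$ for one value of $F$, the same vector is the minimizer for all values. We may therefore fix $F$.

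The coordinate $\xi_2$ of the minimizer is a rational function of the weights, and we show that it is not identically zero. Choose $J\subset\{3,\dots,m\}$ with $|J|=n$. The minor in rows $\{1\}\cup J$ is nonzero, so there is a unique admissible vector $\eta$ with $\eta_j=0$ for $j\in J$. The minor in rows $\{2\}\cup J$ is nonzero, so $\eta_2\ne0$. Let $\alpha_j\to\infty$ for $j\in J$. Comparison with $\eta$ shows that the minimum stays bounded. Hence the coordinates of the minimizer with indices in $J$ tend to zero, and the minimizer tends to $\eta$. $\square$

The exceptional set of weights is a cone, so it is also null among weights normalized as probabilities. We can now state the main result.

**Theorem 5.1.** *Assume (4.1). For almost all $(b_j,c_j)_{j=1}^m\in\mathbb R^{2m}$, and for each of these for almost all positive weights, the following holds as $\tau\to0$.*

(a) *If $q^{-1}<\rho<q^{-1/2}$, then $K(\tau)\asymp\tau^{-\gamma}$ and*
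$$E(\tau)\to\frac{\alpha_2}{\|p_2\|^2_{L_2(0,T_2)}}+\sum_{j=3}^m\alpha_jE_j<E_0.$$
*This part holds for all $b_j,c_j$ and all weights.*

(b) *If $q^{1-m}<\rho<q^{-1}$, then $E(\tau)$ has no limit. More precisely,*
$$E(\tau)=P(\tau)+o(1),$$
*where the function $P$ in (5.4) is continuous and non-constant, $P(q\theta)=P(\theta)$, and $0<P\le E_0$. Furthermore, $K(\tau)\lesssim\tau^{-\gamma}$, and $K(\tau)\asymp\tau^{-\gamma}$ as long as $\log_q\tau \bmod 1$ stays outside a fixed neighbourhood of at most one exceptional point.*

(c) *If $\rho<q^{1-m}$, then $K(\tau)\asymp\tau^{3/2-m}$ and $E(\tau)\asymp\tau^{2\gamma-2m+3}\to0$.*

*In all three cases,*
$$\limsup_{\tau\to0}\frac{\log K(\tau)}{\log(1/\tau)}=\min\Big\{\gamma,\ m-\frac32\Big\}.$$

*Proof.* The three cases correspond to $n=0$, to $1\le n\le m-2$, and to $n\ge m-1$. The bound $K(\tau)\lesssim\tau^{-\gamma}$ is part of Theorem 3.1.

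If $n=0$, the matrix $H_0$ has rank one and $\xi^\theta=(1,\dots,1)$ for all parameters. So (a) follows from Lemmas 5.1(i) and 5.2.

If $1\le n\le m-2$, Lemma 5.4 gives the rank condition of Lemma 5.2 and shows that $\xi_2^\theta\ne0$. Hence the minimum in (5.4) is positive and strictly increasing in $F$. By Lemma 5.1(ii), $P$ is non-constant. The lower bound for $K(\tau)$ follows from Lemmas 5.1(i) and 5.2 by compactness of the set of allowed values of $\log_q\tau \bmod 1$.

Part (c) follows from Lemmas 5.3 and 5.4. The final formula is a consequence of (a)–(c). $\square$

**Example 5.1.** Let $q=2$, $m=3$, $T_2=T_3=1$, $\alpha_1=1$, $\alpha_2=\alpha_3=\frac12$, all $b_j=c_j=0$, and
$$a_1=1,\qquad a_2=\tfrac13,\qquad a_3=-\tfrac16.$$
Then (4.1) holds and $n=1$. The second column of $H_1$ is $(-\frac23,-\frac25,\frac12)^{\mathsf T}$, so Lemma 5.2 applies, and the constraint in (5.4) reads $35\xi_2-8\xi_3=27$. Formula (5.3), applied on each edge, gives $E_2=\frac{32}9$ and $E_3=\frac{25}{18}$.

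For $\frac12\le\theta\le1$, the space $V_\theta$ is spanned by the function equal to $1$ on $(\frac12,\theta)$ and to $-\frac32$ on $(\theta,1)$. By (5.2) and (5.4),
$$F(\theta)=\frac{25}9\Big(1-\frac{7(5\theta-4)^2}{16(7-5\theta)}\Big)^{-1},\qquad P(\theta)=\frac{729}{2450/F(\theta)+2304/25}.$$
Hence, as $N\to\infty$,
$$E(2^{-N})\to\frac{32400}{34721}\approx0.933,\qquad E\big(\tfrac45\,2^{-N}\big)\to\frac{675}{902}\approx0.748.$$
Without the root edge, the energy is $E_0=\frac{89}{36}\approx2.472$.

**Remark 5.1.** Theorem 3.1 requires only (2.3). Theorem 5.1 does not cover vanishing or coinciding neutral coefficients, the moduli $|a_j|=q^{-k}$, or several scenarios with $|a_j|=\rho$. We make no claim about the asymptotics of the energy in case (b) of Theorem 3.1 for these parameters.

## References

1. Berkolaiko G., Kuchment P. *Introduction to Quantum Graphs.* AMS, Providence, RI, 2013.
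2. Berkolaiko G., Latushkin Yu., Sukhtaiev S. Limits of quantum graph operators with shrinking edges. *Adv. Math.* 352 (2019), 632–669. arXiv:1806.00561.
3. Borisov D. I. Analyticity of resolvents of elliptic operators on quantum graphs with small edges. *Adv. Math.* 397 (2022), 108125. arXiv:2102.12958.
4. Buterin S. Functional-differential operators on geometrical graphs with global delay and inverse spectral problems. *Results Math.* 78 (2023), Art. 79.
5. Krasovskii N. N. *Theory of Motion Control.* Nauka, Moscow, 1968.
6. Skubachevskii A. L. On the problem of damping a control system with aftereffect. *Dokl. Ross. Akad. Nauk* 335:2 (1994), 157–160.
7. Buterin S. On damping a control system with global aftereffect on quantum graphs: Stochastic interpretation. *Math. Methods Appl. Sci.* 48 (2025), 4310–4331.
8. Buterin S. A. On damping a control system of arbitrary order with global aftereffect on a tree. *Math. Notes* 115 (2024), 877–896.
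9. Rossovskii L. E. Elliptic functional differential equations with contractions and extensions of independent variables of the unknown function. *J. Math. Sci.* 223:4 (2017), 351–493.
10. Lednov A. P. On damping a control system on a star graph with global time-proportional delay. arXiv:2503.02522.
11. Lednov A. P. On damping a delay control system with global contraction on a temporal tree. arXiv:2509.02608.
12. Lednov A. P. On damping neutral-type control system on a temporal star graph with global time-proportional delay. arXiv:2510.03579.
13. Kato T., McLeod J. B. The functional-differential equation $y'(x)=ay(\lambda x)+by(x)$. *Bull. Amer. Math. Soc.* 77 (1971), 891–937.
14. Iserles A., Liu Y. On neutral functional-differential equations with proportional delays. *J. Math. Anal. Appl.* 207 (1997), 73–95.
15. Hale J. K., Verduyn Lunel S. M. *Introduction to Functional Differential Equations.* Springer, New York, 1993.
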